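# Two-Player Convex Markov Games at Infinite Temperature: PPAD-Hardness and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing methods for convex Markov games give each player a bonus $\tau H(\mu_i)$ for the entropy of its occupancy measure and then lower the temperature $\tau$. We show that the starting point of this process can already be intractable. For every fixed discount factor $\gamma\in(0,1)$, finding a stationary equilibrium to inverse-polynomial accuracy is PPAD-hard with two players, two actions each, a uniform initial distribution and no rewards. Assuming PCP for PPAD, constant accuracy is hard too.

We also locate the onset of hardness for two players with rewards in $[0,1]$ and a uniform initial distribution. Consider games with $\gamma\log|\mathcal S|\le c$, where $c>0$. If $1/\tau+c<2$, every such game with sufficiently many states has a unique regularized equilibrium, which can be approximated in polynomial time. If $1/\tau+c>2$, uniqueness fails and inverse-polynomial approximation is PPAD-hard.

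## 1 Introduction

A homotopy method solves an easy game and follows its equilibrium while deforming that game into the one of interest. In normal-form and Markov games, the easy game usually rewards only the entropy of each player's policy, and uniform play solves it (McKelvey & Palfrey, 1995; Eibelshäuser & Poensgen, 2019).

Gemp et al. (2025) introduced convex Markov games (cMGs) and adapted this method to them. They regularize with the entropy of the *occupancy measure* and minimize a projected-gradient loss as the temperature falls. Their algorithm has no convergence guarantee, and they observe that even its high-temperature starting point is difficult to identify, because the set of joint occupancy measures is non-convex.

One might expect a better analysis to remove this difficulty. At infinite temperature the rewards disappear, each utility is strongly concave in the player's occupancy measure, and the players share the goal of spreading out over the states. With two actions, their utilities never differ by more than $\log 2$. We prove that the difficulty cannot be removed unless PPAD has polynomial-time algorithms, and we determine where it begins (Table 1).

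| Regularizer | $\gamma\log\lvert\mathcal S\rvert\le c$ with $c<2$ | Any $c>2$, or any fixed $\gamma$ |
|---|---|---|
| Policy entropy | Uniform play | Uniform play |
| Occupancy entropy (**this work**) | Unique equilibrium, polynomial time | PPAD-hard |

*Table 1. The infinite-temperature game with two players, a uniform initial distribution and sufficiently many states. Hardness is at inverse-polynomial accuracy.*

At a general temperature, the boundary for large state spaces is
$$\frac1\tau+\gamma\log|\mathcal S|=2 .$$
The constant has a simple origin. Occupancy entropy makes a rarely visited state more valuable than a crowded one, by up to about $\log|\mathcal S|$. Transitions alone can therefore create a coordination game with stakes $\gamma\log|\mathcal S|$, and rewards add up to $1/\tau$. Such a game acquires several logit equilibria when its stakes exceed $2$. We show that smaller stakes cause no trouble, and that stakes of exactly $2$ suffice to simulate circuits.

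Section 2 sets up the regularized game. Section 3 gives the uniqueness theorem and an example showing that it is asymptotically tight. Section 4 states the lower bounds. Sections 5 and 6 discuss earlier work and remaining questions. Proofs are in the appendices.

## 2 Entropy-Regularized Convex Markov Games

**Definition 1.** Throughout, a *game* has

- two players, a finite state space $\mathcal S$, and the uniform initial distribution $\mu_0$;
- finite action sets $\mathcal A_1,\mathcal A_2$ that do not depend on the state;
- a transition kernel $P(s'|s,a)$, where $a=(a_1,a_2)$, and a discount factor $\gamma\in(0,1)$;
- rewards $r_i(s,a)\in[0,1]$ and an inverse temperature $b=1/\tau\ge0$.

Inputs are rational and listed explicitly. Logarithms are natural.

**Occupancy Measures.** A profile $\pi=(\pi_1,\pi_2)$ of stationary policies induces a state kernel $P^\pi$. Its state occupancy measure $d=d^\pi$ solves the flow equation
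$$d(s')=(1-\gamma)\mu_0(s')+\gamma\sum_s d(s)P^\pi(s'|s).\tag{1}$$
In particular $d(s)\ge(1-\gamma)/|\mathcal S|$. Player $i$ has occupancy measure $\mu_i(s,a_i)=d(s)\pi_i(a_i|s)$ and utility
$$u_i(\pi)=b\,\mathbb E_{s\sim d,\,a\sim\pi}[r_i(s,a)]+H(\mu_i),$$
where $H$ is Shannon entropy. This is the regularized utility of Gemp et al. divided by $\tau$, so $b=0$ represents infinite temperature. Exploitability always refers to this utility:
$$\epsilon_i(\pi)=\max_{\pi_i'}u_i(\pi_i',\pi_{-i})-u_i(\pi),\qquad \epsilon(\pi)=\max_i\epsilon_i(\pi).$$
An *equilibrium* is a profile with $\epsilon(\pi)=0$.

**Soft Responses.** The utilities are not additive over time, but value functions become available once $d$ is frozen. Given $\pi$, let $G_i,Q_i,V_i$ solve
$$\begin{aligned}
G_i(s,a)&=b\,r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)V_i(s'),\\
Q_i(s,a_i)&=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\,G_i(s,a),\\
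V_i(s)&=-\log\big(|\mathcal S|\,d^\pi(s)\big)+\log\Big(\frac1{|\mathcal A_i|}\sum_{a_i}e^{Q_i(s,a_i)}\Big).
\end{aligned}\tag{2}$$
The solution is unique because these equations define a $\gamma$-contraction on $V_i$. Define the *soft response* $\sigma_i(a_i|s)\propto e^{Q_i(s,a_i)}$, and put
$$K_i=\sum_s d^\pi(s)\,\mathrm{KL}\big(\pi_i(\cdot|s)\,\|\,\sigma_i(\cdot|s)\big).$$

**Lemma 1.** Suppose $d^{\pi'}(s)\le\Gamma d^\pi(s)$ for all $\pi'$ and $s$. Then $\epsilon_i\le K_i$, and $K_i\le2\sqrt{\Gamma\epsilon_i}$ whenever $\epsilon_i\le1$. In particular, $\pi$ is an equilibrium if and only if $\pi=\sigma$.

The proof is in Appendix A.

## 3 Uniqueness of Nash Equilibrium

We begin with the regime in which annealing has a tractable starting point.

**Theorem 1.** Suppose that
$$\lambda:=\frac{b+\gamma\log\frac{|\mathcal S|}{1-\gamma}}{2(1-\gamma)(1-\sqrt\gamma)}<1 .$$
Then the game has exactly one equilibrium. A profile with exploitability at most $\epsilon$ can be computed in time polynomial in the input length, $1/(1-\lambda)$ and $\log(1/\epsilon)$.

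The condition does not involve the number of actions. The proof, in Appendix B, separates two effects of a policy change. The change alters the decision problem facing the opponent, and $\lambda$ bounds this effect. It also alters which states are crowded. Summed over the players, this second effect always opposes the original change, so it can be discarded. The algorithm is Newton path-following. We make no claim about gradient descent.

**An Example with Several Equilibria.** Let both action sets be $\{-1,+1\}$. There is one *core* state, one absorbing *heavy* state, $M$ absorbing *light* states, and $M$ *feeder* states that move to the heavy state. At the core, matching actions give both players reward $1$ and lead to a uniformly random light state. Mismatched actions lead to the heavy state. All other rewards are zero.

Outside the core, actions affect neither rewards nor transitions, so uniform play is optimal there. Let $x,y$ be the players' mean actions at the core. Its occupancy is $\nu=(1-\gamma)/|\mathcal S|$, and (1) gives
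$$|\mathcal S|\,d(\text{light})=1+\frac{\gamma(1+xy)}{2M},\qquad |\mathcal S|\,d(\text{heavy})=1+\gamma M+\frac{\gamma(1-xy)}2 .$$
Let $h(x)=\log2-x^2/2+O(x^4)$ be the entropy of a random sign with mean $x$. Each player's utility differs from
$$\Phi(x,y)=b\nu\,\frac{1+xy}2+H(d)+\nu h(x)+\nu h(y)$$
by a term that this player does not control. Every maximizer of $\Phi$ is therefore an equilibrium. Expanding at the origin,
$$\Phi(x,x)-\Phi(0,0)=\nu\Big(\frac{b+g_0}2-1\Big)x^2+O(x^4),\qquad g_0=\frac\gamma{1-\gamma}\log\frac{1+\gamma M+\gamma/2}{1+\gamma/(2M)} .$$
If $b+g_0>2$, the origin is not a maximizer. A maximizer $(x,y)$ and its mirror image $(-x,-y)$ are then distinct equilibria. Finally, $g_0\to c$ when $M\to\infty$ and $\gamma\log|\mathcal S|\to c>0$.

## 4 Hardness of Computing Equilibria

Our first lower bound shows that, at a fixed discount factor, no temperature is high enough.

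**Theorem 2 (Hardness at Infinite Temperature).** Fix a rational $\gamma\in(0,1)$, and consider games with two actions per player and zero rewards.

(a) Finding a profile with $\epsilon(\pi)\le|\mathcal S|^{-5}$ is PPAD-hard.

(b) Assuming PCP for PPAD, there is a constant $\epsilon_0(\gamma)>0$ such that finding a profile with $\epsilon(\pi)\le\epsilon_0(\gamma)$ is PPAD-hard.

PCP for PPAD was conjectured by Babichenko et al. (2016), and a proof has been announced (OpenAI, 2026). Appendix C.1 states the form we use. It is needed only for constant accuracy.

The same reduction works all the way down to the boundary given by Theorem 1.

**Theorem 3 (Sharp Threshold).** Fix rationals $b\ge0$ and $c>0$, and consider games with inverse temperature $b$ and $\gamma\log|\mathcal S|\le c$.

(a) If $b+c<2$, there is a constant $S_0(b,c)$ such that every such game with $|\mathcal S|\ge S_0$ has a unique equilibrium. For these games, exploitability $\epsilon$ is attainable in time polynomial in the input length and $\log(1/\epsilon)$.

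(b) If $b+c>2$, there are arbitrarily large such games with several equilibria. Finding a profile with $\epsilon(\pi)\le|\mathcal S|^{-5}$ is PPAD-hard, even with two actions per player.

**Outline of the Reduction.** We take one copy of the example for each circuit variable and tune its stakes to exactly $2$. If player 1 has a small additional bias $\theta$, the equilibrium conditions at the core become
$$x=\tanh(y+\theta),\qquad y=\tanh x .$$
Hence $\theta\approx\frac23x^3$. The response to a bias is a cube root, which amplifies small signals by an unbounded factor.

To read the signal, we add *toll* states at which only player 2 gives up action entropy. The players value these states differently, even without rewards. This lets player 1's value at the core depend linearly on $x$ while player 2 remains unbiased. A rare transition from another core then converts that value into a bias there. The equilibrium conditions reduce to equations $X_v^3\approx L_v(X)$ with affine $L_v$, and these can encode logic gates. Appendix C gives the details.

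**Consequence for the Projected-Gradient Loss.** Gemp et al. minimize
$$\mathcal L^\tau(\pi)=\sum_i\|\Pi_i\nabla_{\mu_i}(\tau u_i)\|^2,$$
where $\Pi_i$ projects onto the tangent space of player $i$'s flow constraints. Their Appendix D shows that a player with a concave utility can gain at most $\sqrt2$ times the norm of its projected gradient. Thus $\tau\epsilon(\pi)\le\sqrt{2\mathcal L^\tau(\pi)}$ for full-support $\pi$, and Theorem 2 gives the following.

**Corollary 1.** For all fixed rational $\gamma\in(0,1)$ and $\tau>0$, finding a full-support profile with $\mathcal L^\tau(\pi)\le\frac12\tau^2|\mathcal S|^{-10}$ is PPAD-hard. Assuming PCP for PPAD, the bound can be replaced by $\frac12\tau^2\epsilon_0(\gamma)^2$.

**Remark.** The games in Theorem 2 have no rewards, so every profile solves the unregularized game. All of their hardness comes from the regularizer.

## 5 Related Work

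**Convex Markov Games.** A single agent can maximize occupancy entropy efficiently (Hazan et al., 2019). Following Gemp et al. (2025), convergent algorithms were obtained for zero-sum cMGs (Kalogiannis et al., 2025) and for potential games with general utilities (Barakat et al., 2026). The infinite-temperature game is close to having common interests, since the utilities differ only in each player's own action entropy. Theorem 2 shows that this difference suffices for PPAD-hardness.

**Markov Games.** Stationary equilibria of ordinary Markov games are PPAD-hard to approximate (Daskalakis et al., 2023; Jin et al., 2023), even with a single controller (Farina et al., 2026). These reductions encode the instance using rewards. They do not address the infinite-temperature game, in which the utility function is fixed and only the transitions can carry an instance. We know of no earlier hardness result or sharp threshold for that game.

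**Techniques.** Representing circuit variables by states and passing signals through value functions follows Daskalakis et al. and Jin et al. We reduce from the Pure-Circuit problem of Deligkas et al. (2024). Soft Bellman equations are standard in regularized control (Neu et al., 2017). The stabilizing effect of crowding is a form of Lasry–Lions monotonicity, which Geist et al. (2022) connected to concave-utility reinforcement learning.

The bifurcation of logit coordination games is classical (see Brock & Durlauf, 2001), and the cube-root response is the critical behavior of the Curie–Weiss model. Wang (2026) studies sharp spectral thresholds for logit fixed points. A well-known precedent for a computational threshold that coincides with a uniqueness threshold is the hard-core model (Weitz, 2006; Sly, 2010).

## 6 Conclusion

For large two-player games with a uniform initial distribution, the worst-case tractability of occupancy-entropy regularization ends at $1/\tau+\gamma\log|\mathcal S|=2$. At any fixed discount factor, even the infinite-temperature game is PPAD-hard. A general efficiency guarantee for the start of annealing will therefore need a different regularizer, a coarser accuracy, or assumptions on the transitions.

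The lower bounds extend to any fixed larger number of players by adding players whose actions have no effect. We have not determined the threshold for three or more players, or the best constant in Theorem 2(b).

## A Exploitability Controls the Distance to the Soft Response

*Proof of Lemma 1.* Write $d=d^\pi$. Let a deviation $\pi_i'$ induce $d'$ and $\mu_i'$. By (2),
$$\log\big(d(s)\sigma_i(a_i|s)\big)=Q_i(s,a_i)-V_i(s)-\log(|\mathcal S||\mathcal A_i|).$$
Average this identity under $\mu_i'$. By the flow equation for $d'$, the terms involving $V_i$ sum to $-(1-\gamma)\langle\mu_0,V_i\rangle$, which does not depend on the deviation. Adding $H(\mu_i')$ and applying the chain rule for KL divergence gives
$$u_i(\pi_i',\pi_{-i})=\text{const}-\mathrm{KL}(d'\|d)-\sum_s d'(s)\,\mathrm{KL}\big(\pi_i'(\cdot|s)\,\|\,\sigma_i(\cdot|s)\big).\tag{3}$$
At $\pi_i'=\pi_i$ the right side is $\text{const}-K_i$. Hence $\epsilon_i\le K_i$.

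Conversely, let $\mu_i^\sigma$ and $d^\sigma$ be induced by the deviation $\sigma_i$. For $t\in[0,1]$, the measure $\mu_i'=(1-t)\mu_i+t\mu_i^\sigma$ satisfies player $i$'s linear flow constraints, so some deviation induces it. The last sum in (3) is convex in $\mu_i'$ by joint convexity of KL divergence, and is therefore at most $(1-t)K_i$. Moreover,
$$\mathrm{KL}(d'\|d)\le\sum_s\frac{(d'(s)-d(s))^2}{d(s)}\le t^2\sum_s\frac{d^\sigma(s)^2}{d(s)}\le t^2\Gamma .$$
Thus $\epsilon_i\ge tK_i-t^2\Gamma$. Take $t=\sqrt{\epsilon_i/\Gamma}$, or let $t\downarrow0$ if $\epsilon_i=0$. The final claim follows because $\Gamma=|\mathcal S|/(1-\gamma)$ is always admissible. ∎

## B Uniqueness Proof

Assume $\lambda<1$. This forces $b<2$ and $\gamma<1/2$. Put
$$\Lambda=\log\frac{|\mathcal S|}{1-\gamma},\qquad R=\frac{b+\gamma\Lambda}{1-\gamma}=2(1-\sqrt\gamma)\lambda<2 .$$
In this appendix, "poly" denotes a fixed polynomial in $|\mathcal S|,|\mathcal A_1|,|\mathcal A_2|$.

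Given logits $q=(q_1,q_2)$, let $\pi_i(a_i|s)\propto e^{q_i(s,a_i)}$. For $t\in[0,1]$, let $F_t(q)=(Q_1,Q_2)$ solve (2) after both $b\,r_i$ and $-\log(|\mathcal S|d^\pi)$ have been multiplied by $t$. Then $F_0\equiv0$. By Lemma 1, the fixed points of $F_1$ correspond bijectively to equilibria.

Write $\operatorname{osc}$ for the maximum of a function minus its minimum. From (2),
$$\operatorname{osc}G_i\le b+\gamma\operatorname{osc}V_i,\qquad \operatorname{osc}V_i\le\Lambda+\operatorname{osc}G_i .$$
Hence $\operatorname{osc}G_i\le R$. The same argument with sup norms gives $\|F_t(q)\|_\infty\le R$.

The map $(t,q)\mapsto F_t(q)$ is smooth, and its first two derivatives are bounded by poly. To see this, differentiate (1) and (2) once or twice. Each resulting linear system has matrix $I-\gamma P'$, or its transpose, for a stochastic matrix $P'$, and $\|(I-\gamma P')^{-1}\|_\infty\le2$. Softmax and log-sum-exp have bounded derivatives, and the logarithm of $d$ is taken only at $d(s)\ge1/(2|\mathcal S|)$.

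**Lemma 2.** At every fixed point $q$ of every $F_t$, the matrix $I-DF_t(q)$ is invertible, and its inverse has norm at most $\mathrm{poly}/(1-\lambda)$.

*Proof.* Dots denote derivatives in a direction $\dot q$. Expectations are over $s\sim d$, $a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$, and $\|\cdot\|$ is the corresponding $L^2$ norm. By (1), $\gamma$ times the law of $s'$ is at most $d$. Hence every function $f$ on states satisfies
$$\|\gamma(P^\pi f)(s)\|\le\|\gamma f(s')\|\le\sqrt\gamma\,\|f(s)\|.\tag{4}$$

The derivative of $\log\pi_i(a_i|s)$ is $z_i=\dot q_i-\mathbb E[\dot q_i\mid s]$. Subtract a constant from $G_i$ to obtain $\tilde G_i$ with $|\tilde G_i|\le R/2$. We have $\mathbb E[z_{-i}\mid s,a_i]=0$, and at a fixed point the softmax of $Q_i$ is $\pi_i$. Differentiating (2) therefore gives
$$\dot Q_i=\mathbb E\big[z_{-i}\tilde G_i+\gamma\dot V_i(s')\mid s,a_i\big],\qquad \dot V_i=-t\,\dot d/d+\mathbb E[\dot Q_i\mid s].$$
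Thus $\dot V_i=tU+W_i$, where
$$U=-\dot d/d+\gamma P^\pi U,\qquad W_i=\mathbb E[z_{-i}\tilde G_i\mid s]+\gamma P^\pi W_i .$$
By (4), $\|W_i(s)\|\le\frac{R}{2(1-\sqrt\gamma)}\|z_{-i}\|=\lambda\|z_{-i}\|$.

The function $U$ is common to both players. Differentiating (1) and taking the ordinary inner product with $U$ yields
$$\gamma\,\mathbb E[(z_1+z_2)U(s')]=\langle\dot d,\,U-\gamma P^\pi U\rangle=-\sum_s\frac{\dot d(s)^2}{d(s)}\le0 .$$
Discard this term and apply Cauchy–Schwarz and (4) to the others. Since $R/2+\sqrt\gamma\lambda=\lambda$, we obtain
$$\sum_i\mathbb E[z_i\dot Q_i]\le\sum_i\Big(\frac R2+\sqrt\gamma\lambda\Big)\|z_i\|\|z_{-i}\|\le\lambda\sum_i\|z_i\|^2 .$$

Let $\zeta=\dot q-\dot Q=(I-DF_t(q))\dot q$. Because $\mathbb E[z_i\dot q_i]=\|z_i\|^2$,
$$(1-\lambda)\sum_i\|z_i\|^2\le\sum_i\mathbb E[z_i\zeta_i].$$
It follows that $\|z_i\|\le\sqrt2\,\|\zeta\|_\infty/(1-\lambda)$.

Since $\operatorname{osc}q_i\le R<2$, each pair $(s,a_i)$ has probability at least $e^{-2}/(2|\mathcal S||\mathcal A_i|)$. Hence $\|z\|_\infty\le\mathrm{poly}\cdot\|\zeta\|_\infty/(1-\lambda)$. Adding a constant to a player's logits at one state does not change $F_t$, so $\dot Q=DF_t(q)z$. The required bound on $\dot q=\zeta+\dot Q$ follows. ∎

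*Proof of Theorem 1.* The set $\{(t,q):q=F_t(q)\}$ is compact. By Lemma 2 and the implicit function theorem, it is locally the graph of a smooth function of $t$. The number of fixed points is therefore finite and locally constant in $t$. It equals one at $t=0$, so there is exactly one fixed point $q_t$ for each $t$.

For the algorithm, choose $B=\mathrm{poly}/(1-\lambda)\ge1$ to bound both the inverse in Lemma 2 and the first two derivatives of $q-F_t(q)$, in sup norm. The path $q_t$ has speed at most $B^2$. At distance $\delta\le1/(2B^2)$ from $q_t$, the inverse Jacobian has norm at most $2B$. One Newton step therefore reduces the distance to at most $B^2\delta^2\le\delta/2$.

Start at $q_0=0$ and alternate Newton steps with increments of $t$ of size $1/\lceil8B^4\rceil$. With numerical error at most $1/(8B^2)$ per step, the iterate stays within $1/(2B^2)$ of the path. At $t=1$, take $O(\log(B/\epsilon))$ further steps, with error a sufficiently small multiple of $\epsilon/B^2$ per step. This gives $\|q-F_1(q)\|_\infty\le\epsilon/4$. By Lemma 1,
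$$\epsilon_i\le K_i\le2\|q-F_1(q)\|_\infty\le\epsilon/2 .$$
Polynomially many bits suffice for these computations and for rounding the final policies to rationals. ∎

## C Hardness Proof

### C.1 From Circuits to Cubic Equations

A Pure-Circuit instance has a set of nodes, each of which is the output of exactly one gate. The task is to assign each node a value in $\{0,1,\bot\}$ that satisfies the following gates.

- **NAND**, with inputs $n,n'$ and output $o$. If both inputs are $1$, the output is $0$. If either input is $0$, the output is $1$.
- **PURIFY**, with input $n$ and outputs $o,o'$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

We use two known results, in the form stated by Deligkas et al. (2026, Theorems 2.1 and 2.2).

1. Pure-Circuit is PPAD-complete, even when every node is an input of exactly one gate (Deligkas et al., 2024).
2. PCP for PPAD is equivalent to the existence of a constant $\delta>0$ for which satisfying a $1-\delta$ fraction of the gates of such an instance is PPAD-hard.

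For each node $o$, create three variables $o_1,o_2,o_3$. Give each variable $v$ an affine form $L_v$ as follows. Always set $L_{o_2}=X_{o_1}$ and $L_{o_3}=X_{o_2}$. For the first variables, set
$$\text{NAND: }\ L_{o_1}=1-X_{n_3}-X_{n'_3},\qquad \text{PURIFY: }\ L_{o_1}=X_{n_3}+\tfrac12,\quad L_{o'_1}=X_{n_3}-\tfrac12 .$$
Write $L_v(X)=\alpha_v+\sum_{w\in I(v)}\alpha_{vw}X_w$, where $|\alpha_v|\le1$ and $\alpha_{vw}=\pm1$. We say that $v$ *reads* the variables in $I(v)$. Each variable reads at most two variables and is read by at most two. Let $N$ be the number of variables.

### C.2 The Game

Fix constants $b\ge0$, $\gamma_0<1$ and $c_0>\max(0,2-b)$. For a large integer $k$, put
$$M=k^{20},\qquad Z=k^{10},\qquad\eta=k^{-10},\qquad\xi=k^{-3}.$$
Let $\gamma$ be a rational number with
$$c_0/\log M\le\gamma\le\gamma_0.\tag{5}$$
Asymptotic notation refers to $k\to\infty$, and $\tilde O$ hides powers of $\log k$. All estimates are uniform in $\gamma$, the circuit and the profile. Their constants depend only on $b,c_0,\gamma_0$.

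**Parameters.** Define
$$g=\frac{\gamma\log(1+\gamma M)}{1-\gamma},\qquad\beta=\frac2{b+g},\qquad\ell=-\log(1-\gamma),\qquad p=\frac1{1+e^g},$$
$$T_1=\ell-pg,\qquad T_2=\ell+\log\frac{1+e^{-g}}2,\qquad\kappa=\frac{\gamma(T_1-T_2)}{2k},\qquad\rho=\frac{4\xi^2}{3\gamma\kappa},$$
$$C=\ell+\frac{b-g}2+\frac{\gamma T_1}{2k},\qquad f=-\frac{\gamma T_2}{2k},\qquad f_v=\frac23\xi^3\alpha_v-\frac{\gamma\rho C}2\sum_{w\in I(v)}\alpha_{vw}.$$

By (5), $\log(\gamma M)=(1-o(1))\log M$, so $c_0-o(1)\le g=O(\log k)$. For large $k$, therefore, $\beta$ is at most a constant smaller than $1$. Also $T_1-T_2=\log2-H(p,1-p)$ lies between two positive constants. It follows that
$$\kappa=\Theta(\gamma/k),\qquad\rho=\Theta(k^{-5}/\gamma^2)=\tilde O(k^{-5}),\qquad f=O(1/k),\qquad f_v=\tilde O(\rho).$$

**States.** Both action sets are $\{-1,+1\}$. Each variable $v$ has its own *block*, consisting of

- a core state, also denoted $v$;
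- one absorbing heavy state and $M$ absorbing light states;
- $M$ feeder states, which move to the block's heavy state;
- $Z$ toll states, which move to a uniformly random light state of the block if $a_2=+1$, and to its heavy state if $a_2=-1$.

Thus $|\mathcal S|=N(2M+Z+2)$. The transitions from core $v$ are as follows.

| Destination | Probability |
|---|---|
| A uniformly random toll state of block $v$ | $(1+a_2)/(2k)$ |
| Core $w$, for each $w\in I(v)$ | $\rho(1+\alpha_{vw}a_1)/2$ |
| The heavy state of block $v$ | $(1-\beta a_1a_2)/2-(f_va_1+fa_2)/g$ |
| A uniformly random light state of block $v$ | The remainder |

The first two rows are $o(1)$, and the third is within $o(1)$ of $(1\pm\beta)/2$. So these are valid probabilities for large $k$.

**Rewards.** Both players receive $(1+\beta a_1a_2)/2$ at cores and zero elsewhere. If $b=0$, rewards do not enter the utilities, and we set them all to zero.

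Finally, round the core rewards and the nonzero entries in the second and third rows to rationals, with error at most $\eta$. The game can be constructed in time polynomial in $N$, $k$ and the bit length of $\gamma$.

### C.3 Occupancies Are Nearly Independent of the Profile

Write $\hat d=|\mathcal S|d$, so that (1) reads $\hat d(s')=1-\gamma+\gamma\sum_s\hat d(s)P^\pi(s'|s)$.

Feeders have no inflow, so they have $\hat d=1-\gamma$. A core is entered from at most two cores, each with probability $O(\rho)$. Taking the maximum over cores gives the first estimate below. The others follow in order by summing inflows:
$$\begin{aligned}
\hat d(\text{core})&=(1-\gamma)(1+O(\rho)),\\
\hat d(\text{toll})&=1-\gamma+O(1/Z)=(1-\gamma)(1+O(\eta)),\\
\hat d(\text{light})&=1+O(Z/M)=1+O(\eta),\\
\hat d(\text{heavy})&=1+\gamma M+O(\gamma Z)=(1+\gamma M)(1+O(\eta)).
\end{aligned}\tag{6}$$
These estimates hold for every profile. For large $k$, Lemma 1 therefore applies with $\Gamma=2$. Substituting (6) into (2) also gives
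$$\|V_i\|_\infty=O(\log k),\qquad V_i(\text{light})=O(\eta),\qquad\gamma V_i(\text{heavy})=-g+O(\eta).\tag{7}$$

Fix a profile with exploitability at most $\epsilon\le1$. Call a block *good* if $\|\pi_i(\cdot|s)-\sigma_i(\cdot|s)\|_1\le\eta$ for both players at all of its states, and *bad* otherwise. By Pinsker's inequality, each bad block contributes at least $(1-\gamma)\eta^2/(2|\mathcal S|)$ to $K_1+K_2$. Lemma 1 gives $K_1+K_2\le4\sqrt{2\epsilon}$. Hence
$$\#\{\text{bad blocks}\}=O\big(|\mathcal S|\,k^{20}\sqrt\epsilon\big).\tag{8}$$

### C.4 Good Blocks Compute Cube Roots

Let $x_v,y_v$ be the mean actions of players 1 and 2 at core $v$, and set $X_v=x_v/\xi$.

**Lemma 3.** The following holds for all $k\ge k_0(b,c_0,\gamma_0)$. If block $v$ and all blocks $w\in I(v)$ are good, then
$$|X_v^3-L_v(X)|\le\frac1{400}\Big(1+\max_{w\in I(v)}|X_w|\Big).$$

*Proof.* The first three steps assume only that block $v$ is good.

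*Toll values.* At a toll state of the block, (7) gives $Q_2(+1)=O(\eta)$ and $Q_2(-1)=-g+O(\eta)$. Hence $V_2=T_2+O(\eta)$. Since the block is good, player 2 chooses $-1$ with probability $p+O(\eta)$. Both of player 1's actions then have value $-pg+\tilde O(\eta)$, so $V_1=T_1+\tilde O(\eta)$.

*Core policies.* Substitute these values and (7) into (2), using $\beta(b+g)/2=1$. Including the rounding errors, we get
$$G_i(v,a)=\frac{b-g}2+a_1a_2+f_va_1+fa_2+\frac{\gamma T_i}{2k}(1+a_2)+\frac{\gamma\rho}2\sum_{w\in I(v)}(1+\alpha_{vw}a_1)V_i(w)+\tilde O(\eta).$$
The coefficient of $a_2$ alone is $\kappa$ for player 1 and zero for player 2. Define
$$\theta_v=f_v+\frac{\gamma\rho}2\sum_{w\in I(v)}\alpha_{vw}V_1(w).\tag{9}$$
By (7), $\theta_v=\tilde O(\rho)$. Averaging over the opponent's action gives
$$\begin{aligned}
Q_1(v,a_1)&=C-\ell+\kappa y_v+\frac{\gamma\rho}2\sum_{w\in I(v)}V_1(w)+(y_v+\theta_v)a_1+\tilde O(\eta),\\
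Q_2(v,a_2)&=\text{const}+x_va_2+\tilde O(\eta).
\end{aligned}$$
Since the block is good,
$$x_v=\tanh(y_v+\theta_v)+\tilde O(\eta),\qquad y_v=\tanh x_v+\tilde O(\eta).$$
For large $k$ we have $|y_v+\theta_v|\le2$, so $|x_v|$ is bounded away from $1$. We may therefore apply $\operatorname{artanh}$ to the first equation, which gives
$$\phi(x_v)=\theta_v+\tilde O(\eta),\qquad\text{where }\phi(x)=\operatorname{artanh}x-\tanh x.\tag{10}$$
Now $|\phi(x)|\ge|x|^3/3$ on $(-1,1)$, so $|x_v|=\tilde O(k^{-5/3})=o(\kappa)$. The Taylor expansion of $\phi$ then gives $\phi(x_v)=\frac23x_v^3(1+o(1))$.

*Core values.* By (2), (6) and the formula for $Q_1$,
$$V_1(v)=C+\kappa y_v+\log\cosh(y_v+\theta_v)+\tilde O(\rho)=C+\kappa x_v+O(x_v^2)+\tilde O(\rho).$$
Because $x_v=o(\kappa)$, every good block satisfies
$$V_1(v)=C+\kappa x_v(1+o(1))+\tilde O(\rho).\tag{11}$$

*Reading the inputs.* Apply (11) to each $w\in I(v)$ and substitute into (9). The terms containing $C$ cancel, and $\gamma\rho\kappa/2=\frac23\xi^2$. Hence
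$$\theta_v=\frac23\xi^3\Big(\alpha_v+\sum_{w\in I(v)}\alpha_{vw}X_w(1+o(1))\Big)+\tilde O(\rho^2).$$
Both $\rho^2$ and $\eta$ are $\tilde O(k^{-10})$, whereas $\xi^3=k^{-9}$. Dividing (10) by $\frac23\xi^3$ therefore gives
$$|X_v^3-L_v(X)|\le o(1)\cdot\Big(1+\max_{w\in I(v)}|X_w|\Big).\qquad∎$$

### C.5 Decoding the Circuit

Assign node $o$ the value $1$ if $X_{o_3}\ge0.9$, the value $0$ if $X_{o_3}\le-0.9$, and $\bot$ otherwise.

For a given gate, let $D_0$ consist of the third variables of its outputs, and let $D_{j+1}=D_j\cup\bigcup_{v\in D_j}I(v)$. Put $J=\lceil3\log_2k\rceil$.

**Lemma 4.** If $k\ge k_0$ and all blocks in $D_{J+5}$ are good, then the gate is satisfied.

*Proof.* Let $B_j=\max_{v\in D_j}|X_v|$. For $j\le J+4$, Lemma 3 gives $B_j^3\le1.01+2.01B_{j+1}$. Treating $B_{j+1}\le6$ and $B_{j+1}>6$ separately, we obtain $B_j\le\max(3,B_{j+1}/2)$. Since $B_{J+5}\le1/\xi\le2^J$, it follows that $B_5\le3$. Lemma 3 now gives
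$$|X_v^3-L_v(X)|\le0.01\qquad\text{for all }v\in D_4 .$$

An input node $n$ of the gate has $n_3\in D_3$, $n_2\in D_4$ and $n_1\in D_5$. Therefore $|X_{n_2}|\le3.01^{1/3}<1.45$ and $|X_{n_3}|\le1.46^{1/3}<1.2$.

If an output node $o$ has $L_{o_1}(X)\ge0.4$, then successively $X_{o_1}>0.73$, $X_{o_2}>0.89$ and $X_{o_3}>0.9$. So $o$ receives the value $1$. Symmetrically, $L_{o_1}(X)\le-0.4$ gives the value $0$.

For NAND, two inputs equal to $1$ give $L_{o_1}\le-0.8$. An input equal to $0$ gives $L_{o_1}\ge1+0.9-1.2=0.7$.

For PURIFY, input $1$ makes both forms at least $0.4$, and input $0$ makes both at most $-0.4$. In every case, one of $X_{n_3}\pm\frac12$ has absolute value at least $\frac12$, so one output lies in $\{0,1\}$. ∎

### C.6 Completing the Proofs

Suppose $\epsilon\le|\mathcal S|^{-5}$. Since $k^{20}\le|\mathcal S|$, the bound (8) is $O(|\mathcal S|^{-1/2})$, which is below one for large $k$. All blocks are then good, and by Lemma 4 the decoded assignment solves the circuit. It remains to choose $k$ and $\gamma$.

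*Proof of Theorem 2.* With zero rewards, the utilities do not depend on $b$. Take $b=0$, $c_0=3$ and $\gamma_0=\gamma$. Choose a constant $k$ large enough for (5) and all the estimates above. The game has $O(N)$ states, and part (a) follows.

For part (b), recall that each variable is read by at most two others. It therefore belongs to $D_{J+5}$ for at most $2^{J+6}=O(k^3)$ gates. There are at least $N/6$ gates, and $|\mathcal S|=O(Nk^{20})$. By (8) and Lemma 4, the fraction of unsatisfied gates is $O(k^{43}\sqrt\epsilon)$. Since $k$ depends only on $\gamma$, a sufficiently small constant $\epsilon_0(\gamma)$ makes this fraction at most $\delta$. ∎

*Proof of Theorem 3.* If $\gamma\le c/\log|\mathcal S|$, then $\lambda\le(b+c)/2+o(1)$ as $|\mathcal S|\to\infty$. Part (a) follows from Theorem 1.

For part (b), the example in Section 3 gives non-uniqueness when $\gamma\log|\mathcal S|$ tends to $c$ from below. For hardness, choose $c_0$ strictly between $\max(0,2-b)$ and $c$, and set $\gamma_0=1/2$. Fix an integer $m$ with $c_0(1+1/m)<c$. Let $k$ be the larger of $N^m$ and a sufficiently large constant. Then
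$$\log|\mathcal S|\le\log M+\log(4N)\le(1+1/m)\log M .$$
Choose a rational $\gamma$ of polynomial bit length with
$$\frac{c_0}{\log M}\le\gamma\le\frac{c}{(1+1/m)\log M}.$$
This choice satisfies both (5) and $\gamma\log|\mathcal S|\le c$. The game has size polynomial in $N$, and any profile with exploitability at most $|\mathcal S|^{-5}$ decodes to a solution of the circuit. ∎
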